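\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\title{Universality of smooth conformal embedding flows\\ in near-linear ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injective normalizing flows model data on a $d$-dimensional manifold in $\R^D$, but their likelihood contains an expensive Gram determinant. Conformal embedding flows remove this cost by requiring the decoder to be conformal, and it has been unclear how much expressive power survives. Classical isometric embedding theorems give universality of smooth conformal decoders only when $D$ is at least about $d^2/2$. Below that dimension the constraint is an overdetermined system of differential equations. We prove that $D\ge Cd\log(2d)$ suffices: every continuous map $[0,1]^d\to\R^D$ is a uniform limit of smooth conformal embeddings with constant conformal factor. The resulting flows approximate any embedded cube and reproduce any smooth positive density on it, with log-likelihood exact up to one additive constant. We also show that universality fails when $d<D<d+\lfloor d/2\rfloor$, so the dimension is optimal up to a factor $O(\log d)$, and that the additive constant cannot in general be removed. The proof uses a sorting network and an exact completion of its metric, and needs no implicit function theorem.
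\end{abstract}

\section{Introduction}
Many data sets concentrate near a manifold whose dimension $d$ is much smaller than the ambient dimension $D$. An ordinary normalizing flow is a diffeomorphism of $\R^D$ and cannot place its mass on such a set. Injective flows address this by composing a flow on $\R^d$ with a decoder $g$ that embeds the latent space in $\R^D$ \cite{brehmer}. They have strong approximation properties: Puthawala et al.\ \cite{puthawala} proved that they approximate arbitrary embeddings when $D\ge 3d+1$. Their likelihood, however, involves $\det(J_g^\top J_g)$, where $J_g$ is the Jacobian. This determinant does not factor over layers, and must be computed from the full Jacobian or handled by stochastic estimators \cite{caterini}.

Ross and Cresswell \cite{ross} proposed conformal embedding flows to avoid this difficulty. They impose $J_g^\top J_g=\lambda^2I_d$ for a scalar function $\lambda$, which makes the likelihood explicit. Their smooth building blocks are zero padding and M\"obius transformations, whose compositions produce only pieces of planes and spheres. They added piecewise conformal blocks, and left the construction of more expressive conformal embeddings open. Isometric decoders raise the same concern, since they parametrize only flat manifolds \cite{cramer}. The basic question is whether the restriction comes from the particular blocks or from conformality itself: \emph{for which $d$ and $D$ are smooth conformal decoders universal approximators?}

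Differential geometry answers this when $D$ is very large. The Nash embedding theorem \cite{nash56}, in the form given by Gromov \cite[\S3.1.7]{gromov}, implies universality for $D\ge(d+2)(d+3)/2$. G\"unther's method \cite{gunther} gives a bound with the same leading term. The quadratic growth is inherent in these methods, which need the second derivatives of the decoder to be linearly independent. It also matches a count of constraints, since conformality imposes $d(d+1)/2-1$ equations on $D$ unknown functions. To our knowledge, no universality result for smooth conformal decoders was available with $D=o(d^2)$.

In this work we show that the count of constraints is misleading. Smooth conformal decoders are universal as soon as $D\ge Cd\log(2d)$, and they are not universal when $d<D<d+\lfloor d/2\rfloor$. This determines the required ambient dimension up to a logarithmic factor. As a consequence, conformal embedding flows approximate a data manifold uniformly while reproducing all of its likelihood ratios exactly.

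Section~\ref{sec:approx} introduces the model and states the main results. Section~\ref{sec:arch} describes the decoder and its left inverse. Section~\ref{sec:proofs} contains the remaining proofs, and Section~\ref{sec:conclusion} discusses what is left open.

\section{Approximation by conformal embeddings}\label{sec:approx}
We first recall why conformality makes the likelihood explicit. We then state the approximation theorem and two results on its sharpness.

\subsection{Conformal embeddings and their flows}
Write $Q=[0,1]^d$ and $Q^\circ=(0,1)^d$. Smooth means $C^\infty$, the norm $|\cdot|$ is Euclidean, and $\vol$ is $d$-dimensional volume. For a smooth map $\Phi$, we write $|\dd\Phi|^2$ for the field of quadratic forms $\xi\mapsto|J_\Phi(u)\xi|^2$, and call it the \emph{metric} of $\Phi$.

\begin{definition}[Conformal embedding]
A smooth embedding $g$ of a domain in $\R^d$ into $\R^D$ is \emph{conformal} if $|\dd g|^2=\lambda^2|\dd u|^2$ for a positive function $\lambda$, called its conformal factor.
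\end{definition}

\begin{definition}[Conformal embedding flow \cite{ross}]
A \emph{conformal embedding flow} is a map $g\circ h$, where $h$ is a diffeomorphism from $\R^d$ onto an open subset of $\R^d$ and $g$ is a conformal embedding of that subset. Its model distribution is the law of $g(h(Z))$, where $Z\sim\mathcal N(0,I_d)$.
\end{definition}

The volume element of $g$ is $\lambda^d\,\dd u$. If $p_h$ denotes the density of $h(Z)$, the model therefore has density
\begin{equation}\label{eq:density}
q(g(u))=p_h(u)\,\lambda(u)^{-d}
\end{equation}
with respect to volume on the image of $g$.

\subsection{Approximation theorem for conformal embeddings}
The results of this subsection are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Universal approximation]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $D\ge Cd\log(2d)$. For every continuous $f:Q\to\R^D$ and every $\varepsilon>0$, there are a smooth embedding $g:Q\to\R^D$ and a constant $\lambda>0$ such that
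\[
\sup_{u\in Q}|g(u)-f(u)|<\varepsilon,
\qquad
J_g(u)^\top J_g(u)=\lambda^2I_d\quad\text{for all }u\in Q.
\]
\end{theorem}

The conformality equation holds exactly. The target may use all $D$ coordinates, and the data space is not padded. Since $\lambda$ is constant, the theorem also controls densities.

\begin{corollary}[Manifolds and likelihoods]\label{cor:density}
Let $D\ge Cd\log(2d)$. Let $M\subset\R^D$ be the image of a smooth embedding of $Q$, and let $p$ be a smooth positive probability density on $M$. There are a parametrization $f:Q\to M$ and a triangular diffeomorphism $h:\R^d\to Q^\circ$ such that $f(h(Z))$ has density $p$ and the following holds. For every $\varepsilon>0$ there is a conformal embedding $g:Q\to\R^D$ such that
\begin{enumerate}
\item[(i)] $\sup_Q|g-f|<\varepsilon$;
\item[(ii)] the density $q$ of the flow $g\circ h$, extended continuously to $g(Q)$, satisfies
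\[
\log q(g(u))=\log p(f(u))-c\quad\text{for all }u\in Q,
\qquad c=\log\frac{\vol g(Q)}{\vol M};
\]
\item[(iii)] there is a continuous encoder $e:\R^D\to Q$ with $e\circ g=\mathrm{id}$ such that, for all $x\in M$,
\[
|g(e(x))-x|<\varepsilon,\qquad |\log q(g(e(x)))+c-\log p(x)|<\varepsilon .
\]
\end{enumerate}
\end{corollary}

No assumption on the curvature of $M$ is needed. The next theorem shows that the codimension must grow at least linearly in $d$, even with a variable conformal factor and an arbitrary reparametrization.

\begin{theorem}[Failure in low codimension]\label{thm:lower}
Let $d\ge4$ and $d<D<d+\lfloor d/2\rfloor$. There is a smooth embedding $f:Q\to\R^D$ such that
\[
\sup_{Q^\circ}|g\circ k-f|\ge\tfrac14
\]
for every diffeomorphism $k$ from $Q^\circ$ onto an open set $U\subset\R^d$ and every conformal embedding $g:U\to\R^D$.
\end{theorem}

The constant $c$ in Corollary~\ref{cor:density} is also unavoidable, in every codimension.

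\begin{theorem}[Excess volume]\label{thm:volume}
Let $D>d\ge3$ and $\Lambda>1$. There is a smooth embedding $f:Q\to\R^D$ such that, for all $k$, $U$ and $g$ as in Theorem~\ref{thm:lower},
\[
\sup_{Q^\circ}|g\circ k-f|\le\tfrac14
\quad\Longrightarrow\quad
\vol g(U)\ge\Lambda\vol f(Q).
\]
\end{theorem}

In particular, if $p$ is the uniform density on $f(Q)$, then every probability density $q$ on such a $g(U)$ has $\inf\log q\le\log p-\log\Lambda$. Thus the manifold and the unshifted log-density cannot both be approximated uniformly.

The closest earlier result to Theorem~\ref{thm:main} is the Nash--Gromov theorem \cite{nash56,gromov}. It applies to arbitrary Riemannian metrics and allows any $\lambda$ larger than the Lipschitz constant of a smooth target, but needs quadratic dimension. We treat only the flat metric, and our $\lambda$ depends on both $f$ and $\varepsilon$. Low dimensions were known to suffice if smoothness is dropped: see Nash and Kuiper \cite{nash54,kuiper} for $C^1$ embeddings obtained as infinite limits of corrugations, and Krat \cite{krat} for piecewise linear isometric maps. The Nash--Kuiper theorem approximates embeddings already for $D=d+1$, which Theorem~\ref{thm:lower} rules out in the smooth case. The proof of Theorem~\ref{thm:lower} is a local version of a Morse-theoretic argument of Moore \cite{moore}.

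\section{Architecture of the conformal decoder}\label{sec:arch}
The decoder is a sum of two terms. The first follows the target, and only a few of its coordinates vary near any given point. The second consists of small circles that supply exactly the missing part of the metric. As the latent point moves, these circles are transferred between coordinates so as to avoid those in which the first term varies.

\subsection{Networks and metric completion}
\begin{definition}[Network]
A \emph{network with $K$ neurons} is a sequence of functions $z_k=\phi_k(s_k)$ on $Q$, for $1\le k\le K$, where $\phi_k\in C^\infty(\R)$ and $s_k$ is an affine function of $(u,z_1,\dots,z_{k-1})$. An \emph{output} of the network is any vector-valued affine function of $(u,z_1,\dots,z_K)$.
\end{definition}

Each neuron has its own activation. A product costs two neurons, since $4xy=(x+y)^2-(x-y)^2$. The metric of any output can be completed to a multiple of the Euclidean metric with a number of terms linear in $K+d$.

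\begin{lemma}[Metric completion]\label{lem:completion}
Let $O$ be an output of a network with at most $K$ neurons. There are a constant $\lambda>0$ and a smooth map $\theta:Q\to\R^{2K+d}$ such that
\[
|\dd O|^2+|\dd\theta|^2=\lambda^2|\dd u|^2 .
\]
\end{lemma}

We therefore need networks whose size does not depend on the regularity of the target. Kolmogorov's superposition formula \cite{kolmogorov} has this property, but evaluates $d(2d+1)$ inner functions. The following lemma reduces the size to near-linear.

\begin{lemma}[Small networks]\label{lem:small}
Let $m\ge2d$, let $Y:Q\to\R^m$ be continuous with $|Y|\le R$, and let $0<\eta\le R$. Some network with at most $C_0\,m\log(mR/\eta)$ neurons has an output $\widetilde Y$ with $\sup_Q|\widetilde Y-Y|\le\eta$. Here $C_0$ is an absolute constant.
\end{lemma}

We will use this lemma only with $R/\eta$ polynomial in $d$, whatever accuracy is required in Theorem~\ref{thm:main}.

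\subsection{Conformal decoder}
Fix an integer $K\ge1$ and put
\[
n=2d,\qquad N=3d,\qquad b=\lceil(2K+d)/n\rceil .
\]
Assume $D\ge6K+21d$, so that $D\ge2(b+2)N$. Fix $N$ disjoint sets of $2(b+2)$ coordinates of $\R^D$, called \emph{slots}. Let $E_a:\mathbb C^{b+2}\to\R^D$ be the inclusion of slot $a$, obtained by listing real and imaginary parts. Given $F:Q\to\R^D$, call slot $a$ \emph{idle at $u$} if each coordinate of $F$ in that slot is a constant even integer on a neighborhood of $u$ in $Q$.

\begin{definition}[Layout]\label{def:layout}
A \emph{layout} consists of smooth maps $F:Q\to\R^D$ and $\psi_{ja}:Q\to[0,1]$, for $1\le j\le n$ and $1\le a\le N$, with the following properties.
\begin{enumerate}
\item[(L1)] For each $j$, we have $\sum_a\psi_{ja}^2=1$.
\item[(L2)] For each $a$, the closed sets $\supp\psi_{1a},\dots,\supp\psi_{na}$ are pairwise disjoint.
\item[(L3)] At each point all but at most $d$ slots are idle. Slot $a$ is idle at every point of $\bigcup_j\supp\psi_{ja}$.
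\item[(L4)] Some network with at most $K$ neurons has outputs $T$ and $\Psi$ with
$|\dd T|^2=|\dd F|^2$ and $|\dd\Psi|^2=\sum_{j,a}|\dd\psi_{ja}|^2$.
\end{enumerate}
\end{definition}

Condition (L4) asks the network to reproduce the metric of $F$, and not $F$ itself. This is why $K$ can be independent of $D$.

Given a layout, define $\ell:Q\to[0,1]^n$ by $\ell_j(u)=d^{-1}\sum_{i=1}^du_i(j/n)^{i-1}$. Apply Lemma~\ref{lem:completion} to the output
\[
O=\Bigl(T,\ \tfrac12\sqrt{b+2}\,\Psi,\ \tfrac12\ell\Bigr).
\]
Pad the resulting $\theta$ with zeros and arrange its components as $\theta_{jl}$, for $j\le n$ and $l\le b$. Define the \emph{registers} $W_j$ and the decoder $G$ by
\begin{equation}\label{eq:decoder}
W_j=\tfrac12\bigl(e^{\ii j/n},\,e^{\ii\ell_j},\,e^{2\ii\theta_{j1}},\dots,e^{2\ii\theta_{jb}}\bigr),
\qquad
G=F+\sum_{j,a}\psi_{ja}\,E_aW_j .
\end{equation}
Adding metric by winding around small circles goes back to Nash \cite{nash54}. Here the metric created by moving the circles is itself part of $O$, so no error term remains.

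\begin{proposition}\label{prop:conformal}
For every layout, $|\dd G|^2=\lambda^2|\dd u|^2$ and $|G-F|_\infty\le\frac12$.
\end{proposition}
\begin{proof}
Fix $u$ and a slot $a$. By (L2) and (L3), near $u$ either all $\psi_{ja}$ vanish, or only one of them can be nonzero and $F$ is constant in that slot. This gives the uniform bound, and also
\[
|\dd G|^2=|\dd F|^2+\sum_{j,a}|\dd(\psi_{ja}W_j)|^2 .
\]
Since $|W_j|^2=(b+2)/4$ is constant, $W_j$ is orthogonal to its derivatives in the real inner product. Hence
$|\dd(\psi_{ja}W_j)|^2=\frac{b+2}4|\dd\psi_{ja}|^2+\psi_{ja}^2|\dd W_j|^2$.
Summing and using (L1) and (L4), we obtain
\[
|\dd G|^2=|\dd T|^2+\tfrac{b+2}4|\dd\Psi|^2+\tfrac14|\dd\ell|^2+|\dd\theta|^2
=|\dd O|^2+|\dd\theta|^2=\lambda^2|\dd u|^2.\qedhere
\]
\end{proof}

The main step is to show that layouts can follow any target to within a fixed distance. Rescaling then makes this distance as small as desired.

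\begin{theorem}[Existence of layouts]\label{thm:layout}
There is an absolute constant $C_1$ with the following property. Let $K=\lceil C_1d\log(2d)\rceil$ and $D\ge6K+21d$. For every smooth $f:Q\to\R^D$ there is a layout with $|F-f|_\infty\le3$ on $Q$.
\end{theorem}

\subsection{Exact left inverse}
The first two entries of each register allow $u$ to be read from $x=G(u)$. Reduce every coordinate of $x$ modulo $2$ into $[-1,1)$, and let $r_a\in\mathbb C^{b+2}$ be the result in slot $a$. Say that slot $a$ \emph{reports $\alpha$ for $j$} if the first two entries of $r_a$ are nonzero and have arguments $j/n$ and $\alpha\in[0,1]$, respectively. Call $j$ \emph{unanimous} if exactly one distinct value $\alpha_j$ is reported for it.

\begin{proposition}\label{prop:inverse}
If $x=G(u)$, then $u$ is the unique solution of the linear system $\ell_j(u)=\alpha_j$, where $j$ ranges over the unanimous indices. In particular, $G$ is an embedding.
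\end{proposition}
\begin{proof}
In an idle slot, $r_a=\sum_j\psi_{ja}(u)W_j(u)$, and at most one term is nonzero. Such a slot reports $\ell_j(u)$ for $j$ if $\psi_{ja}(u)>0$, and reports nothing if all terms vanish. By (L1) and (L3), the correct value is thus reported for every $j$. So $\alpha_j=\ell_j(u)$ whenever $j$ is unanimous.

At most $d$ slots are not idle, and each makes at most one report. Hence at least $n-d=d$ indices are unanimous. Any $d$ of the forms $\ell_j$ are linearly independent, by the Vandermonde determinant. Thus $x$ determines $u$, and $G$ is an injective immersion of the compact set $Q$.
\end{proof}

\section{Proofs}\label{sec:proofs}
We first list the external results that we use. We then prove the two lemmas on networks, construct layouts, and deduce the statements of Section~\ref{sec:approx}.

\subsection{Preliminaries}
Write $\clip(t)=\min\{1,\max\{0,t\}\}$. A \emph{comparator} replaces the entries in two fixed positions of a list by their minimum and maximum.

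\begin{theorem}[Ajtai, Koml\'os and Szemer\'edi \cite{aks}]\label{thm:aks}
For every $w\ge2$ there is a fixed sequence of $O(w\log w)$ comparators that sorts every list of $w$ real numbers.
\end{theorem}

\begin{theorem}[Moore \cite{moore}]\label{thm:moore}
Consider a smooth immersion of a $d$-manifold in $\R^{d+r}$, where $1\le r\le d-3$, whose induced metric is conformally flat. Let $\mathrm{II}$ be its second fundamental form. At each point there are a normal vector $\nu_0$ and a tangent subspace $P$ with $\dim P\ge d-r$ such that $\mathrm{II}(X,X')=\langle X,X'\rangle\nu_0$ for all $X\in P$ and all tangent vectors $X'$.
\end{theorem}

\begin{theorem}[Loewner's estimate \cite{loewner}; see {\cite[Chs.~8--9]{heinonen}}]\label{thm:loewner}
For $d\ge2$ there is $c_d>0$ with the following property. Let $A,B\subset\R^d$ be disjoint compact connected sets with $\dist(A,B)\le\min\{\diam A,\diam B\}$. Every Lipschitz function $\omega$ equal to $1$ on $A$ and $0$ on $B$ satisfies $\int_{\R^d}|\nabla\omega|^d\ge c_d$.
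\end{theorem}

We also need an erasure-robust frame in the sense of Fickus and Mixon \cite{fickus}. We include the standard argument.

\begin{lemma}\label{lem:frame}
For each $m\ge1$ there is $A\in\R^{100m\times m}$ such that $\frac1{10}I_m\preceq A^\top XA\preceq I_m$ for every diagonal matrix $X$ with diagonal entries in $[0,1]$, at most $m$ of which differ from $1$.
\end{lemma}
\begin{proof}
For a standard Gaussian $r\times m$ matrix, each of the singular value bounds $s_{\min}\ge\sqrt r-\sqrt m-t$ and $s_{\max}\le\sqrt r+\sqrt m+t$ fails with probability at most $e^{-t^2/2}$ \cite[Thm.~II.13]{davidson}. Take $t=4\sqrt m$. A matrix with $100m$ rows has at most $(100e)^m<e^{6m}$ submatrices with $99m$ rows. Since $(e^{6m}+1)e^{-8m}<1$, some realization has $s_{\max}\le15\sqrt m$ while all these submatrices have $s_{\min}\ge4.9\sqrt m$. Divide it by $15\sqrt m$, and note that $(4.9/15)^2>1/10$.
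\end{proof}

\subsection{Proof of Lemma~\ref{lem:completion}}
The quadratic form below is of the kind used to certify Lipschitz bounds for neural networks \cite{fazlyab}. We realize the slack in that certificate as the metric of a map.

\begin{proof}
We may assume that there are exactly $K$ neurons. Choose $B_k$ with $B_k>(\phi_k')^2$ on a neighborhood of the compact interval $s_k(Q)$. Let $\bar s_k$ and $\bar O$ be the linear parts of $s_k$ and $O$, viewed as linear maps of $(\xi,\zeta)\in\R^d\times\R^K$. Choose $\Gamma>0$ such that
\[
|\bar O|^2\le\Gamma(|\xi|^2+|\zeta|^2),\qquad
B_k\bar s_k^{\,2}\le\Gamma\Bigl(|\xi|^2+\sum_{l<k}\zeta_l^2\Bigr)\quad\text{for all }k .
\]
Define $c_k=\Gamma(1+\sum_{l>k}c_l)$ by downward induction, and set $\lambda^2=\Gamma(1+\sum_lc_l)$. Then
\[
\mathcal Q(\xi,\zeta)=\lambda^2|\xi|^2+\sum_kc_k\bigl(\zeta_k^2-B_k\bar s_k^{\,2}\bigr)-|\bar O|^2\ge0 .
\]
Hence $\mathcal Q=|S(\xi,\zeta)|^2$ for a constant square matrix $S$ of order $d+K$. Substitute $\xi=\dd u$ and $\zeta_k=\dd z_k=\phi_k'(s_k)\,\dd s_k$ to get
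\[
\lambda^2|\dd u|^2=|\dd O|^2+|\dd(S(u,z))|^2+\sum_kc_k\bigl(B_k-\phi_k'(s_k)^2\bigr)|\dd s_k|^2 .
\]
Let $\Phi_k$ be a primitive of the smooth function $\sqrt{c_k(B_k-(\phi'_k)^2)}$ near $s_k(Q)$. Then
$\theta=(S(u,z),\Phi_1(s_1),\dots,\Phi_K(s_K))$ has $2K+d$ components and satisfies the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}
Sorting is a classical way to locate a point in a triangulated grid \cite{weiser}. We use it to compute $O(m)$ codes of grid points near $u$. As in Kolmogorov's construction, a few codes may be invalid at any given point.

\begin{proof}
It suffices to achieve error $\eta/2$ with continuous activations. Replacing them by smooth uniform approximations on compact intervals then changes the output by at most $\eta/2$.

Put $w=100m$ and $\delta=1/(2w)$. Choose an even integer $L$ such that
\begin{equation}\label{eq:modulus}
|Y(u)-Y(u')|\le\frac{\eta}{40\sqrt w}\qquad\text{whenever }|u-u'|_\infty\le1/L .
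\end{equation}
Encode $v\in\{0,\dots,L\}^d$ injectively by $\operatorname{code}(v)=\sum_i(L+1)^{i-1}v_i$.

\emph{Step 1: keys and payloads.}
Choose continuous functions $\operatorname{ev}$ and $\operatorname{od}$ on $[0,L]$ as follows. The value $\operatorname{ev}(x)$ is the nearest even integer when $\dist(x,2\Z)\le1-\delta$. The value $\operatorname{od}(x)$ is the nearest odd integer when $\dist(x,2\Z)\ge\delta$. Form a list of $w-1$ items, each with a real key and a payload in $\R^2$. For $i\le d$, item $i$ has key and payload
\[
t_i=\dist(Lu_i,2\Z),\qquad P_i=(L+1)^{i-1}\bigl(\operatorname{ev}(Lu_i),\operatorname{od}(Lu_i)\bigr).
\]
The other items have the constant keys $l/(w-d)$, for $1\le l<w-d$, and zero payloads. This takes $3d$ neurons.

\emph{Step 2: sorting.}
Sort the keys using Theorem~\ref{thm:aks}, letting each comparator send $(t,P),(t',P')$ to
\[
\bigl(\min\{t,t'\},\,P+\alpha(P'-P)\bigr),\quad
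\bigl(\max\{t,t'\},\,P'-\alpha(P'-P)\bigr),\qquad \alpha=\clip\Bigl(\frac{t-t'}\delta\Bigr).
\]
Each comparator takes a bounded number of neurons. Let $\tau_1\le\dots\le\tau_{w-1}$ be the sorted keys, with payloads $\widehat P_1,\dots,\widehat P_{w-1}$. Put $\tau_0=0$ and $\tau_w=1$. For $1\le k\le w$, define
\[
\chi_k=\clip\Bigl(\frac{\tau_k-\tau_{k-1}}\delta-1\Bigr),\qquad
c_k=\sum_{l<k}(\widehat P_l)_1+\sum_{l\ge k}(\widehat P_l)_2 .
\]
The constant keys cut $[0,1]$ into $w-d$ gaps of length at least $2\delta$. Inserting the other keys splits at most $d$ of these gaps. Hence at most $2d\le m$ of the numbers $\chi_k$ differ from $1$.

Suppose $\chi_k>0$, so that $\tau_k-\tau_{k-1}>\delta$. Call a key low if it is at most $\tau_{k-1}$, and high otherwise. A comparator acting on two keys of the same kind preserves the sum of their payloads. A comparator acting on keys of different kinds has $\alpha\in\{0,1\}$, and each payload follows its key. So the total payload of each kind is invariant, and
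\[
c_k=\sum_{t_i\text{ low}}(L+1)^{i-1}\operatorname{ev}(Lu_i)+\sum_{t_i\text{ high}}(L+1)^{i-1}\operatorname{od}(Lu_i).
\]
Low keys are at most $1-\delta$ and high keys are at least $\delta$. Therefore
\begin{equation}\label{eq:code}
\chi_k>0\quad\Longrightarrow\quad c_k=\operatorname{code}(v)\ \text{ for some }v\in\{0,\dots,L\}^d\text{ with }|v/L-u|_\infty\le1/L .
\end{equation}

\emph{Step 3: reconstruction.}
Let $A$ be as in Lemma~\ref{lem:frame}, with rows $a_k$. Its operator norm is at most $1$, so $|a_k|\le1$. Choose continuous functions $\phi_k$ with $\phi_k(\operatorname{code}(v))=\langle a_k,Y(v/L)\rangle$ for every $v$. Set $B=(\phi_k(c_k))_{k\le w}$ and $X=\operatorname{diag}(\chi_k)$. By \eqref{eq:modulus} and \eqref{eq:code}, we have $|X(B-AY)|\le\eta/40$.

Define $Y^0=0$ and $Y^{l+1}=Y^l+A^\top X(B-AY^l)$. Each step takes $w$ products, and
\[
Y^{l+1}-Y=(I_m-A^\top XA)(Y^l-Y)+A^\top X(B-AY).
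\]
Thus $|Y^{l+1}-Y|\le\frac9{10}|Y^l-Y|+\eta/40$, which gives $|Y^l-Y|\le(9/10)^lR+\eta/4$. The error is at most $\eta/2$ after $O(\log(4R/\eta))$ steps. In total we have used $O(w\log w+w\log(4R/\eta))$ neurons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layout}}
We first define continuous reference versions of $F$ and of the allocation of registers to slots. They are described by $4d+1$ functions. We approximate these by a network, and then correct the approximations so that the required identities hold exactly.

\begin{proof}
Put $\mu=1/(4N)$.

\emph{Step 1: moving the target into a $d$-dimensional skeleton.}
The projection of $f(Q)$ to any $d+1$ coordinates has measure zero. So for almost every $\xi\in[0,1]^D$, no point $f(u)+\xi$ has $d+1$ coordinates that are odd integers. Fix such a $\xi$. By compactness, there is $\delta_0\in(0,1)$ such that each $f(u)+\xi$ has at most $d$ coordinates within $\delta_0$ of an odd integer.

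Let $\operatorname{st}:\R\to\R$ equal the nearest even integer at distance at least $\delta_0$ from the odd integers, and interpolate linearly in between. Apply it coordinatewise, and set $f^0=\operatorname{st}(f+\xi)$. Then $f^0$ is continuous and $|f^0-f|_\infty\le2$. At each point, at most $d$ of the numbers
\[
t_i=\dist(f_i^0,2\Z)\in[0,1],\qquad 1\le i\le D,
\]
are positive.

Order these numbers as $t_{(1)}\ge t_{(2)}\ge\cdots$, and put $t_{(0)}=1$. For $0\le k\le d$ define $y_k^0=t_{(k)}-t_{(k+1)}$. These functions are continuous and nonnegative. They sum to $1$ because $t_{(d+1)}=0$.

On the open set $\{y_k^0>0\}$, define $v_k\in\Z^D$ by rounding $f^0$ as follows. The $k$ coordinates with the largest $t_i$ go to the nearest odd integer, and the others go to the nearest even integer. The first group has $t_i>0$, the second has $t_i<1$, and there is a strict gap between the groups. So $v_k$ is well defined and locally constant. Wherever the terms are defined,
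\begin{equation}\label{eq:distances}
|v_k-f^0|_\infty\le1,\qquad |v_k-v_{k'}|^2=|k-k'| .
\end{equation}

\emph{Step 2: a continuous allocation.}
For each slot $a$, let $\beta_a=\min\{1,\ \mu^{-1}\max_it_i\}$, where $i$ ranges over the coordinates in that slot. At each point, at most $d$ of the $\beta_a$ are positive. For $s\in(0,n)$, the set
\[
\mathcal A_s=\{a:\beta_a<1-s/n\}
\]
therefore has at least $N-d=n$ elements. Let $\pi(s)$ be its $\lceil s\rceil$-th smallest element. Let $m_{ja}$ be the Lebesgue measure of $\{s\in(j-1,j):\pi(s)=a\}$.

At a given $u$, for all but finitely many $s$, the value $\pi(s)$ is constant on a neighborhood of $u$. Hence $m_{ja}$ is continuous, by dominated convergence. Clearly $\sum_am_{ja}=1$, and $m_{ja}>0$ implies $\beta_a<1$. Since $\mathcal A_s$ shrinks as $s$ grows,
\begin{equation}\label{eq:order}
m_{ja}>0,\quad m_{j'a'}>0,\quad j<j'\qquad\Longrightarrow\qquad a<a' .
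\end{equation}
Say that $j$ \emph{owns} $a$ at $u$ if $m_{ja}(u)>0$. By \eqref{eq:order}, each slot has at most one owner. Put $S_a=\sum_{a'\le a}\sum_jm_{ja'}\in[0,n]$.

\emph{Step 3: approximation.}
Apply Lemma~\ref{lem:small} to $Y=(y_0^0,\dots,y_d^0,S_1,\dots,S_N)$, with $m=4d+1$, $R=n\sqrt m$ and $\eta=\mu/4$. We obtain a network with $O(d\log(2d))$ neurons whose outputs satisfy
\[
|\widetilde y_k-y_k^0|\le\mu/4,\qquad|\widetilde S_a-S_a|\le\mu/4 .
\]
Set $S_0=\widetilde S_0=0$. Fix smooth functions $\kappa,\omega:\R\to[0,1]$ and $\iota:\R\to\R$ such that
\begin{itemize}
\item $\kappa=0$ on $(-\infty,2\mu]$ and $\kappa=1$ on $[3\mu,\infty)$;
\item $\omega(x)=0$ if $\dist(x,\Z)\le\mu/4$, and $\omega(x)=1$ if $\dist(x,\Z)\ge\mu/2$;
\item $\iota(x)=x^{-1/2}$ for $x\ge1$.
\end{itemize}

\emph{Step 4: the map $F$.}
At each point some $y_k^0$ is at least $1/(d+1)\ge4\mu$, so $\sum_k\kappa(\widetilde y_k)\ge1$. The functions
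\[
y_k=\frac{\kappa(\widetilde y_k)}{\sum_l\kappa(\widetilde y_l)}
\]
are therefore computed exactly by $O(d)$ further neurons. They form a smooth partition of unity with $\supp y_k\subset\{y_k^0\ge\mu\}$. Define
\[
F=\sum_{k=0}^dy_kv_k,\qquad T=\sum_{k=0}^dy_ko_k,
\]
where $o_k\in\R^d$ has its first $k$ coordinates equal to $1$ and the rest equal to $0$. Each term $y_kv_k$, extended by zero, is smooth because $v_k$ is locally constant near $\supp y_k$. By \eqref{eq:distances}, we have $|F-f|_\infty\le3$.

Fix $u$. Near $u$, only indices with $y_k^0(u)>0$ contribute to either sum, and the corresponding $v_k$ are constant. By \eqref{eq:distances}, these points have the same mutual distances as the corresponding $o_k$. So there is an affine isometry between the two affine hulls that sends $v_k$ to $o_k$. It sends $F$ to $T$ near $u$. Hence $|\dd F|^2=|\dd T|^2$, and $T$ is an output of the network.

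Suppose $t_i<\mu$ and $y_k>0$ at some point. Then $t_{(k)}\ge y_k^0\ge\mu$, so coordinate $i$ is rounded to the nearest even integer in $v_k$. On the open set $\{t_i<\mu\}$, the coordinate $F_i$ is thus the even integer nearest to $f_i^0$, which is locally constant. Consequently,
\begin{equation}\label{eq:idle}
\beta_a(u)<1\quad\Longrightarrow\quad\text{slot $a$ is idle at $u$.}
\end{equation}

\emph{Step 5: the functions $\psi_{ja}$.}
Put $\chi_a=\kappa(\widetilde S_a-\widetilde S_{a-1})$ and $\sigma_a=\omega(\widetilde S_a)$. On $\supp\chi_a$ we have $S_a-S_{a-1}\ge\mu$, so slot $a$ has an owner $j$ and $m_{ja}\ge\mu$. Conversely, at each point every $j$ owns a slot $a$ with $m_{ja}\ge1/N=4\mu$, and for that slot $\chi_a=1$.

Let $a<a'$ satisfy $\chi_a,\chi_{a'}>0$ at some point. We claim that
\begin{equation}\label{eq:separator}
\prod_{a\le c<a'}\sigma_c=
\begin{cases}1&\text{if $a$ and $a'$ have the same owner,}\\0&\text{otherwise.}\end{cases}
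\end{equation}
If both are owned by $j$, then \eqref{eq:order} gives $S_c\in[j-1+\mu,\,j-\mu]$ for $a\le c<a'$. So every factor equals $1$. Otherwise, let $j$ own $a$, and let $c$ be the last slot owned by $j$. Then $a\le c<a'$ and $S_c=j$, so $\sigma_c=0$. This proves the claim.

Using $O(d)$ further neurons, compute
\[
P_1=\chi_1^2,\quad P_a=\chi_a^2+\sigma_{a-1}P_{a-1},\qquad
P_N'=\chi_N^2,\quad P_a'=\chi_a^2+\sigma_aP_{a+1}',
\]
and
\[
\rho_a=P_a+P_a'-\chi_a^2,\qquad\Psi_a=\chi_a\,\iota(\rho_a).
\]
Suppose $\chi_a>0$ and $j$ owns $a$. Expanding the recursions and using \eqref{eq:separator} shows that $\rho_a$ is the sum of $\chi_{a'}^2$ over the slots $a'$ owned by $j$. This sum is at least $1$, so $\Psi_a=\chi_a/\sqrt{\rho_a}$.

Define $\psi_{ja}=\Psi_a$ on $\{m_{ja}>0\}$, and $\psi_{ja}=0$ elsewhere. Then $\psi_{ja}\in[0,1]$ and (L1) holds. For fixed $a$, the sets $\{m_{ja}>0\}$ are open and disjoint, and they cover $\supp\Psi_a$. So each $\psi_{ja}$ is smooth, with support in $\{m_{ja}\ge\mu\}$, and $\sum_j|\dd\psi_{ja}|^2=|\dd\Psi_a|^2$. This proves (L2) and the remaining identity in (L4). Property (L3) follows from \eqref{eq:idle} and Step 2.

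The network has $O(d\log(2d))$ neurons. The implied constant is absolute, and in particular does not depend on the size of the slots. Taking $C_1$ to be this constant completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:density}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ so that $Cd\log(2d)\ge6K+21d$ for all $d$, with $K$ as in Theorem~\ref{thm:layout}. We may assume that $f$ is smooth. Take $s>4\sqrt D/\varepsilon$, apply Theorem~\ref{thm:layout} to $sf$, and let $G$ be the decoder \eqref{eq:decoder}. By Propositions~\ref{prop:conformal} and~\ref{prop:inverse}, $G$ is a smooth embedding with constant conformal factor, and $|G-sf|_\infty\le4$. The map $g=G/s$ has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
For a smooth positive probability density on $Q$, the successive conditional distribution functions define a smooth triangular diffeomorphism of $Q$ whose Jacobian determinant is that density \cite{rosenblatt}. Apply this to the normalized volume element of any parametrization of $M$, and precompose the parametrization with the inverse map. We obtain $f:Q\to M$ with constant volume element $\vol M$.

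Next, compose the coordinatewise Gaussian distribution function with the inverse of the triangular map for the density $\vol(M)\,p\circ f$. This gives $h$ with $p_h=\vol(M)\,p\circ f$, so $f(h(Z))$ has density $p$.

Let $g$ be given by Theorem~\ref{thm:main} with accuracy $\varepsilon'\le\varepsilon$. Then (i) holds. Since $\vol g(Q)=\lambda^d$, statement (ii) follows from \eqref{eq:density}.

For (iii), fix a continuous extension $e_0:\R^D\to\R^d$ of $f^{-1}$. The function $g(u)\mapsto u-e_0(g(u))$ on $g(Q)$ is uniformly small when $\varepsilon'$ is small. By Tietze's theorem, it has a continuous extension $e_1$ to $\R^D$ with the same coordinatewise bounds. Put $e=\clip(e_0+e_1)$, applied coordinatewise. Then $e\circ g=\mathrm{id}$, and $e\circ f\to\mathrm{id}$ uniformly as $\varepsilon'\to0$. For small $\varepsilon'$, both estimates follow from (ii), the bound $|g-f|<\varepsilon'$, and the uniform continuity of $f$ and $\log p\circ f$.
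\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $r=D-d$ and $l=\lfloor d/2\rfloor$. Then $r<l<d-r$ and $r\le d-3$. Choose a round $l$-sphere $\Sigma\subset Q^\circ$ and a tubular neighborhood $V$ of it with closure in $Q^\circ$. Choose a smooth $H:Q\to[0,\infty)$ with $H=0$ on $\Sigma$ and $H>1$ outside $V$. Set $f(u)=(u,H(u),0)$.

Suppose that $\Phi=g\circ k$ satisfies $\sup|\Phi-f|<1/4$. Its induced metric is conformally flat. Almost every height function of an immersion is Morse, and $\Phi$ is bounded. So there is a unit vector $\nu$, close to the $(d+1)$-st basis vector, such that $H'=\langle\nu,\Phi\rangle$ is Morse and $|H'-H|<1/3$.

Let $c\in(1/3,2/3)$ be a regular value of $H'$. The set $X=\{H'\le c\}$ is compact, and $\Sigma\subset X\subset V$. The inclusion $\Sigma\subset V$ is a homotopy equivalence, so $X$ has nonzero homology in degree $l$. By Morse theory \cite[Thm.~3.5]{milnor}, $H'$ has a critical point of index $l$.

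At this point $\nu$ is normal to $\Phi$, and the Hessian of $H'$ is $\langle\mathrm{II},\nu\rangle$. Take $P$ and $\nu_0$ from Theorem~\ref{thm:moore}. The Hessian is nondegenerate, so $\langle\nu_0,\nu\rangle\ne0$, and the Hessian is definite on $P$. Its index is therefore at most $r$ or at least $d-r$. This contradicts $r<l<d-r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}
\begin{proof}
Choose a round circle $\gamma\subset Q^\circ$ and a thin round open tube $V$ about it with closure in $Q^\circ$. Choose a smooth function $H$ supported in $V$ and equal to $1$ on $\gamma$. For $\rho>0$, set $f(u)=(\rho u,H(u),0)$. Its volume element is $\rho^{d-1}(\rho^2+|\nabla H|^2)^{1/2}$, so $\vol f(Q)\to0$ as $\rho\to0$. It suffices to show that $\sup|g\circ k-f|\le1/4$ implies $\vol g(U)\ge2^{-d}c_d$.

Put $A=k(\gamma)$ and $B=k(\partial V)=\partial k(V)$. Both sets are compact and connected, because $\partial V\cong S^1\times S^{d-2}$ and $d\ge3$. Since $k(V)$ is bounded, $\diam B\ge\diam A$. If $\dist(A,B)>\diam A$, then the closed ball of radius $\diam A$ about a point of $A$ contains $A$ and lies in $k(V)$. This would make $\gamma$ contractible in $V$, which it is not. So Theorem~\ref{thm:loewner} applies to $A$ and $B$.

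The coordinate $g_{d+1}$ is at least $3/4$ on $A$ and at most $1/4$ on $B$. Let $\omega=\clip(2g_{d+1}-\frac12)$ on $k(V)$, and $\omega=0$ elsewhere. This function is Lipschitz, equals $1$ on $A$, and vanishes on $B$. Conformality gives $|\nabla\omega|\le2\lambda$ almost everywhere on $k(V)$. Therefore
\[
c_d\le\int_{\R^d}|\nabla\omega|^d\le2^d\int_U\lambda^d=2^d\vol g(U).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Exact conformality and smoothness are compatible with universal approximation in ambient dimension $O(d\log d)$, well below the number of equations that conformality imposes. Conformal embedding flows can therefore approximate arbitrary embedded cubes and reproduce their likelihood ratios. A codimension linear in $d$ is necessary, and so in general is an additive shift of the log-likelihood.

Several questions remain. We do not know whether the logarithmic factor can be removed, and our constant $C$ is large. The conformal factor, and with it the shift $c$, depends on the accuracy. We do not know whether it can be kept bounded for a fixed smooth target in subquadratic dimension. Finally, the results concern expressive power. The activations and the locally constant choices in a layout depend on the target, and the explicit left inverse is guaranteed only on the image of the decoder. Finding a trainable and numerically stable parametrization of these embeddings is a separate problem.

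\end{document}
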